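# Convex regularizers with optimal sample complexity for curved models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Norm minimization recovers sparse vectors and low-rank matrices from about as few random measurements as any stable method. For matrices that are both sparse and low rank, and for low-rank tensors, the known convex guarantees are polynomially worse than those of exhaustive search, and it has been unclear whether convexity is responsible. We show that it is not. We construct a convex regularizer for any countable union of parametrized models whose curvature is dominated by a Bregman divergence, and we bound its sample complexity through the Jacobian of the parametrization. This yields a single norm that recovers any $p\times p$ matrix of rank $r$ supported on an $s\times s$ block from $O(rs+s\log(ep/s))$ Gaussian measurements. It also yields exact convex recovery for smooth generative models, with no dependence on the ambient dimension. A separate, explicit norm recovers tensors of fixed order $d$ and multilinear rank $r$ from $O(r^d+pr)$ measurements. Over their respective classes, all three bounds are optimal among convex regularizers up to constant factors. The results are statistical: we do not claim that the regularizers can be evaluated efficiently.

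## 1 Introduction

Convex regularization is the standard way to use prior structure in an underdetermined learning problem. Among all parameters that fit the data, one selects the minimizer of a convex function adapted to the structure. The $\ell_1$ norm serves for sparse vectors and the nuclear norm for low-rank matrices. Under Gaussian measurements both attain the optimal order of sample complexity (Chandrasekaran et al., 2012; Candès and Recht, 2013).

The picture changes when structures are combined. Consider a $p\times p$ matrix of rank $r$ supported on an unknown $s\times s$ block. A nonconvex program recovers it from $O(rs+s\log(ep/s))$ measurements, but Oymak et al. (2015) showed that combinations of the nuclear norm with row and column group norms need $\Omega(rp)$. Mu et al. (2014) found a similar gap for tensors of order $d$ and multilinear rank $r$. These have $O(r^d+pr)$ parameters, while the sum of the nuclear norms of the unfoldings needs $\Omega(rp^{d-1})$ measurements. Both works leave open whether a better convex regularizer closes the gap. The same question arises for manifolds and generative models, whose general recovery guarantees use nonconvex decoders.

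All of these models are curved. A good regularizer must have a sharp ridge along the whole model, and convexity couples the shapes of that ridge at different points. Replacing the model by a finite net does not avoid the difficulty, since exact recovery requires arbitrarily fine nets and their entropy diverges.

In this work, we close the gaps at the level of sample complexity. Our general construction transports the Gaussian measure onto a finite subset of the model and uses the transport cells as subdifferentials. The cells shrink as the subset grows. We show that they shrink essentially only in the tangent directions, where thinness costs a bounded number of measurements.

**Outline of results** We first prove a general theorem for unions of parametrized models, or charts (Theorem 3.1). Its hypothesis is that the Taylor remainder of each chart is bounded by the Bregman divergence of a convex function of the parameters.

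We then choose that function to suit the model. A quadratic handles every $C^3$ map of a $k$-dimensional ball, and gives a sample complexity of order $k+\sum_{j\le k}\log(\beta/\sigma_j)$. Here $\beta$ bounds the derivatives and the $\sigma_j$ are the singular values of the Jacobian at the signal (Corollary 4.1). A sum of two nuclear norms handles sparse low-rank matrices, with no dependence on conditioning or coherence (Corollary 4.2). For multilinear rank we give a direct construction (Theorem 4.1).

We finish with matching lower bounds that hold for every convex regularizer (Theorem 5.1).

### 1.1 Related work and significance

**Simultaneous structure** Kliesch et al. (2019) refined the lower bounds for combinations of norms. The closest positive result for matrices is due to Richard et al. (2014), who study the atomic norm generated by sparse rank-one matrices. That norm is also intractable in general. Its guarantee is nearly optimal for rank-one signals whose nonzero entries have comparable magnitudes, and weakens otherwise. Near-optimal efficient methods are known for nested measurements (Bahmani and Romberg, 2016) and for factors with a few dominant entries (Lee et al., 2018). Corollary 4.2 covers all ranks and all magnitudes under ordinary Gaussian measurements.

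**Tensors** Mu et al. (2014) reduce the convex sample complexity to $O(r^{\lfloor d/2\rfloor}p^{\lceil d/2\rceil})$ with a balanced unfolding. For $d=3$, the analysis of the intractable tensor nuclear norm by Raskutti et al. (2019) gives a complexity of order $r^2p$. We know of no earlier convex regularizer that attains $r^d+pr$.

**General models** Recovery on manifolds (Baraniuk and Wakin, 2009; Eftekhari and Wakin, 2015) and on ranges of Lipschitz generators (Bora et al., 2017) is usually analyzed for a search over the model itself. Traonmilin et al. (2024) ask which convex regularizer is best for a given model, and prove optimality results for the $\ell_1$ and nuclear norms.

**Techniques** We use semi-discrete optimal transport (Brenier, 1991; Aurenhammer et al., 1998) and the transport inequality of Talagrand (1996). Our curvature condition is a vector-valued form of relative smoothness (Bauschke et al., 2017), and is close to the delta-convexity of Veselý and Zajíček (1989). Adding up the volumes of essentially disjoint subdifferentials is the idea behind Alexandrov's Monge–Ampère measure. The covering step of Lemma 3.1 follows the usual proof of the dual Sudakov inequality (Ledoux and Talagrand, 1991).

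## 2 Problem setting and background

Let $\theta\in\mathbb R^n$ be a fixed unknown signal. We observe $y=X\theta+e$, where $X\in\mathbb R^{m\times n}$ has independent standard Gaussian entries and $\|e\|\le\tau$. A *regularizer* is a closed proper convex function $\psi$ on $\mathbb R^n$. It may depend on the model class, but not on $\theta$ or on the data. We study the program
$$
\min_z\ \psi(z)\quad\text{subject to}\quad\|Xz-y\|\le\tau. \tag{1}
$$

Let $\mathcal D$ be the cone generated by $\{z-\theta:\psi(z)\le\psi(\theta)\}$. For a standard Gaussian vector $g$, define
$$
\Delta_\psi(\theta)=\mathbb E\Big(\sup_{x\in\mathcal D,\ \|x\|\le1}\langle g,x\rangle\Big)^2,\qquad
\delta_\psi(\theta)=\mathbb E\,\mathrm{dist}\big(g,\partial\psi(\theta)\big)^2 .
$$
The first quantity is the statistical dimension of $\mathcal D$. Since $\langle v,x\rangle\le0$ for $v\in\partial\psi(\theta)$ and $x\in\mathcal D$, we have $\Delta_\psi\le\delta_\psi$.

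These quantities govern (1). Suppose that $u>0$ and $\sqrt{m-1}>\sqrt{\delta_\psi(\theta)}+u$. Then with probability at least $1-e^{-u^2/2}$, every feasible $z$ with $\psi(z)\le\psi(\theta)$ satisfies
$$
\|z-\theta\|\le\frac{2\tau}{\sqrt{m-1}-\sqrt{\delta_\psi(\theta)}-u} \tag{2}
$$
(Chandrasekaran et al., 2012; Tropp, 2015). In particular, $\theta$ is the unique solution when $\tau=0$. Conversely, if $\tau=0$ and $m\le\Delta_\psi(\theta)/2$, then $\theta$ is the unique solution with probability at most $4e^{-c\Delta_\psi(\theta)}$ (Amelunxen et al., 2014). We therefore state upper bounds for $\delta_\psi$ and lower bounds for $\Delta_\psi$.

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|_{\rm nuc}$ for the nuclear norm. The Euclidean unit ball is $\mathbb B$, the standard Gaussian measure is $\gamma$, and $P_T$ is the orthogonal projection onto $T$. The Bregman divergence of $h$ is
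$$
d_h(t'\,\|\,t)=h(t')-h(t)-\langle\nabla h(t),t'-t\rangle .
$$
The letters $C$ and $c$ denote positive absolute constants, and $C_d$ depends only on $d$.

## 3 General theory

We describe a model as a union of images $f(U)$, each subject to the following condition.

**Assumption 3.1.** The set $U$ lies in $\mathbb R^k$ with $k\ge1$, and $f$ is a differentiable map from a neighborhood of $U$ to $\mathbb R^n$. There are a convex function $h:\mathbb R^k\to\mathbb R$ that is differentiable on $U$, a seminorm $N$ on $\mathbb R^n$, and a number $L>0$ such that, for all $t,t'\in U$ and $v\in\mathbb R^n$,
$$
\big|\langle v,\ f(t')-f(t)-Df(t)(t'-t)\rangle\big|\le N(v)\,d_h(t'\,\|\,t), \tag{3}
$$
$$
\|Df(t)^{\mathsf T}v\|\le L\,N(v),\qquad\|\nabla h(t)\|\le L. \tag{4}
$$

We call such an $f$ a *chart* of dimension $k$. The set $U$ need not be convex or bounded, and $f$ need not be injective. Put
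$$
w=\mathbb E\,N(g),\qquad J(t)=\det\big(Df(t)^{\mathsf T}Df(t)\big)^{1/2},\qquad
\kappa(t)=k\log\frac{Lw}{\sqrt k}-\log J(t).
$$
A parameter $t$ is *regular* if $J(t)>0$.

### 3.1 Recovery guarantees

**Theorem 3.1.** *Let $(f_i)$ be a finite or countable family of charts in $\mathbb R^n$, and let $\pi_i>0$ satisfy $\sum_i\pi_i\le1$. There is a regularizer $\psi$ such that, for every $i$ and every regular $t\in U_i$,*
$$
\delta_\psi\big(f_i(t)\big)\le b_i(t):=2\kappa_i(t)+8k_i+4\log(1/\pi_i)+7 .
$$

The proof starts with a finite set $Z\subset\mathbb R^n$. Given $a\in\mathbb R^Z$, define the cells
$$
V_z(a)=\{v:\ \langle v,z'-z\rangle\le a_{z'}-a_z\ \text{ for all }z'\in Z\},\qquad
\delta_z(a)=\mathbb E\,\mathrm{dist}\big(g,V_z(a)\big)^2 .
$$
The cells cover $\mathbb R^n$ and overlap in null sets. If $\psi_a$ is the convex conjugate of $v\mapsto\max_z(\langle v,z\rangle-a_z)$, then $V_z(a)\subset\partial\psi_a(z)$.

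The main estimate holds for any choice of $a$, and does not depend on the size of $Z$.

**Lemma 3.1.** *Suppose that all cells are nonempty. Let $f$ be a chart, and let $Z'\subset Z$ consist of points $z=f(t_z)$ with $t_z\in U$ regular. Then*
$$
\sum_{z\in Z'}\gamma(V_z)\,\exp\Big(\frac{\delta_z}4-\frac{\kappa(t_z)}2\Big)\le5e^{2k}.
$$

*Proof.* We may assume that $Z'$ is nonempty, so that $w>0$ by (4).

*Step 1: from Gaussian measure to tangential volume.* Fix $z\in Z'$, and let $T$ be the range of $Df(t_z)$. For $u\in T$, let $s(u)$ be the Gaussian measure in $T^\perp$ of the slice $\{x\in T^\perp:u+x\in V_z\}$. The distance from $g$ to $V_z$ is at most its distance to the part of $V_z$ lying over $u$. Lemma A.1 therefore gives
$$
\delta_z\le\mathbb E\|P_Tg-u\|^2+2\log\frac1{s(u)}=k+\|u\|^2+2\log\frac1{s(u)} .
$$
Thus $e^{-\|u\|^2/2}s(u)\le e^{(k-\delta_z)/2}$ for every $u$. By Fubini's theorem, every convex set $G\subset V_z$ satisfies
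$$
\gamma(G)\le\Big(\frac e{2\pi}\Big)^{k/2}e^{-\delta_z/2}\,\mathrm{vol}_k(P_TG). \tag{5}
$$

*Step 2: summing the tangential volumes.* Let $Q=\{v:N(v)\le2w\}$ and $R=10w$. Fix $q\in\mathbb R^n$, and put $G_z=V_z\cap(q+5Q)$. Define affine maps $W_z:\mathbb R^n\to\mathbb R^k$ and numbers $\tilde a_z$ by
$$
W_z(v)=Df(t_z)^{\mathsf T}(v-q)+R\,\nabla h(t_z),\qquad\tilde a_z=a_z-\langle q,z\rangle+R\,h(t_z).
$$
Let $v\in G_z$. Then $N(v-q)\le R$, so $\|W_z(v)\|\le2RL$ by (4). For any $z'\in Z'$, condition (3) and the definition of $V_z$ give
$$
\begin{aligned}
\langle W_z(v),t_{z'}-t_z\rangle
&\le\langle v-q,z'-z\rangle+R\,d_h(t_{z'}\,\|\,t_z)+R\,\langle\nabla h(t_z),t_{z'}-t_z\rangle\\
&\le\tilde a_{z'}-\tilde a_z .
\end{aligned}
$$
Exchanging $z$ and $z'$ gives the reverse inequality on $W_{z'}(G_{z'})$. If $z\ne z'$, then $t_z\ne t_{z'}$, so $W_z(G_z)$ and $W_{z'}(G_{z'})$ can meet only in a hyperplane. All of these sets lie in the ball of radius $2RL$ in $\mathbb R^k$. Hence
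$$
\sum_{z\in Z'}\mathrm{vol}_k\big(W_z(G_z)\big)\le(2RL)^k\Big(\frac{2\pi e}k\Big)^{k/2}.
$$
With $T$ as in Step 1, we have $\mathrm{vol}_k(W_z(G_z))=J(t_z)\,\mathrm{vol}_k(P_TG_z)$. Combining this with (5),
$$
\sum_{z\in Z'}\gamma\big(V_z\cap(q+5Q)\big)\,e^{\delta_z/2}J(t_z)\le\Big(\frac{20eLw}{\sqrt k}\Big)^k .
$$
Since $20e\le e^4$, the definition of $\kappa$ yields
$$
\sum_{z\in Z'}\gamma\big(V_z\cap(q+5Q)\big)\,e^{\delta_z/2-\kappa(t_z)}\le e^{4k}\qquad\text{for every }q. \tag{6}
$$

*Step 3: removing the truncation.* Markov's inequality gives $\gamma(Q)\ge1/2$. For an integer $j\ge1$, take a maximal family of points $q_l\in j\mathbb B$ whose pairwise differences lie outside $4Q$. The sets $q_l/2+Q$ are disjoint, and by Lemma A.3 each has measure at least $\frac12e^{-j^2/8}$. The family therefore has at most $2e^{j^2/8}$ members. By maximality, the sets $q_l+5Q$ cover $Q+j\mathbb B$.

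Partition $\mathbb R^n$ into $S_1=Q+\mathbb B$ and the shells $S_j=(Q+j\mathbb B)\setminus(Q+(j-1)\mathbb B)$ for $j\ge2$. Lemma A.3 gives $\gamma(S_j)\le e^{-(j-1)^2/2}$. By Cauchy–Schwarz and (6),
$$
\sum_{z\in Z'}\gamma(V_z\cap S_j)\,e^{\delta_z/4-\kappa(t_z)/2}
\le\gamma(S_j)^{1/2}\big(2e^{j^2/8}e^{4k}\big)^{1/2}.
$$
Summing over $j$ proves the lemma, because $\sqrt2\sum_{j\ge1}e^{j^2/16-(j-1)^2/4}<5$. ∎

*Proof of Theorem 3.1.* First let $Z$ be a finite set of points $f_i(t)$ with $t$ regular. Fix one such representation for each $z\in Z$, and let $b_z$ be the corresponding value $b_i(t)$.

*A bound on average.* Let $\mu$ be a strictly positive probability vector on $Z$. Lemma A.2 provides $a$ with $\gamma(V_z(a))=\mu_z$ for all $z$. Apply Lemma 3.1 to the points assigned to each chart. Since $5<e^{7/4}$,
$$
\sum_z\mu_z\,e^{(\delta_z(a)-b_z)/4}\le\sum_i\pi_i\le1 .
$$
Jensen's inequality then gives
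$$
\sum_z\mu_z\big(\delta_z(a)-b_z\big)\le0. \tag{7}
$$

*A bound at every point of $Z$.* The inequalities defining $V_z(a)$ are jointly linear in $(v,a)$. Thus the set of $a$ for which all cells are nonempty is convex, and each $\delta_z$ is finite and convex on it. Consequently,
$$
\mathcal S=\{x\in\mathbb R^Z:\ \text{for some such }a,\ \ x_z\ge\delta_z(a)-b_z\text{ for all }z\}
$$
is a nonempty convex set.

Suppose that for some $\varepsilon>0$ it misses $\{x:\max_zx_z<\varepsilon\}$. A separating hyperplane then gives a probability vector $\mu$ with $\langle\mu,x\rangle\ge\varepsilon$ on $\mathcal S$. All $x\in\mathcal S$ satisfy $x_z\ge-b_z$. We can therefore mix $\mu$ with a small multiple of the uniform distribution and retain $\langle\mu,x\rangle\ge\varepsilon/2$ on $\mathcal S$. This contradicts (7). Hence for every $\varepsilon>0$ there is $a$ with
$$
\delta_{\psi_a}(z)\le b_z+\varepsilon\qquad\text{for all }z\in Z. \tag{8}
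$$

*Passage to the whole model.* Let $\mathcal P\subset\mathbb R^{n+1}$ be the set of pairs $(f_i(t),b_i(t))$ with $t$ regular. We may assume that it is nonempty. Choose a sequence $(z_l,b^{(l)})$ that is dense in $\mathcal P$. Apply (8) to its first $M$ terms, keeping the smallest bound when a point repeats. We obtain regularizers $\psi_M$ with
$$
\delta_{\psi_M}(z_l)\le b^{(l)}+1/M\qquad\text{for }l\le M.
$$

Let $F_M$ be the proximal map of $\psi_M$, so that $v\in\partial\psi_M(z)$ if and only if $F_M(z+v)=z$. By Jensen's inequality, $\partial\psi_M(z_1)$ contains a vector of norm at most $(b^{(1)}+1)^{1/2}$. The nonexpansive maps $F_M$ are therefore uniformly bounded on bounded sets. Pass to a subsequence that converges locally uniformly to a map $F$.

Each $F_M$ is the gradient of a convex function that vanishes at the origin. These functions converge together with their gradients, so $F$ is a nonexpansive gradient of a convex function. By Lemma A.4, it is the proximal map of a regularizer $\psi$.

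Fix $(z,b)\in\mathcal P$, and choose $l(M)\le M$ with $(z_{l(M)},b^{(l(M))})\to(z,b)$. Any limit point $v$ of vectors $v_M\in\partial\psi_M(z_{l(M)})$ satisfies $F(z+v)=z$, and so belongs to $\partial\psi(z)$. For every $g$, it follows that
$$
\mathrm{dist}\big(g,\partial\psi(z)\big)\le\liminf_M\ \mathrm{dist}\big(g,\partial\psi_M(z_{l(M)})\big).
$$
Fatou's lemma gives $\delta_\psi(z)\le b$. ∎

The function $h$ is used only to count volume and is not a summand of $\psi$. For this reason its Lipschitz constant enters the bound logarithmically, and different charts need no compatibility where they meet.

### 3.2 Scale-invariant models

When the model and the bound are invariant under scaling, the regularizer can be taken to be a norm. This and all remaining statements are proved in Appendix B.

**Lemma 3.2.** *Let $\mathcal M\subset\mathbb R^n\setminus\{0\}$ be closed under multiplication by nonzero scalars. Let $b:\mathcal M\to[0,\infty)$ be bounded and invariant under such multiplication. If some regularizer $\psi$ satisfies $\delta_\psi\le b$ on $\mathcal M$, then some norm $\psi'$ satisfies $\delta_{\psi'}\le b+1$ on $\mathcal M$.*

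## 4 Smooth and low-rank models

### 4.1 Smooth generative models

The choice $h(t)=\frac12\|t\|^2$ gives a bound in which the ambient dimension does not appear.

**Corollary 4.1** (Smooth maps). *Let $(f_i)$ be a finite or countable family of $C^3$ maps from a neighborhood of the unit ball of $\mathbb R^{k_i}$ to $\mathbb R^n$. Suppose that the first three derivatives of $f_i$ have operator norm at most $\beta_i$ on the ball. Let $\pi_i>0$ satisfy $\sum_i\pi_i\le1$. There is a regularizer $\psi$ such that, for every $i$ and every regular $t$ in the ball,*
$$
\delta_\psi\big(f_i(t)\big)\le2\sum_{j=1}^{k_i}\log\frac{\beta_i}{\sigma_j(Df_i(t))}+20k_i+4\log\frac1{\pi_i},
$$
*where $\sigma_j$ denotes the $j$th singular value.*

For example, suppose that a $k$-dimensional manifold is covered by $M$ such maps with $\beta/\sigma_k$ bounded by a constant. Then each of its points is recovered exactly from $O(k+\log M)$ measurements. For a generative network with smooth activations, the cost is logarithmic in the derivative bounds. The range of the network may intersect itself, and its Jacobian needs to be nondegenerate only at the parameter of the signal.

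### 4.2 Sparse low-rank matrices

The manifold of rank-$r$ matrices has unbounded curvature near matrices of lower rank, so a quadratic $h$ would introduce a condition number. The Bregman divergence of the nuclear norm grows in just the way needed to avoid this.

**Corollary 4.2** (Sparse low-rank matrices). *For all $n_1,n_2$ there is a norm $\psi$ on $\mathbb R^{n_1\times n_2}$ with the following property. If $\Theta\ne0$ has rank $r$, with $s_1$ nonzero rows and $s_2$ nonzero columns, then*
$$
\delta_\psi(\Theta)\le C\Big(r(s_1+s_2)+s_1\log\frac{en_1}{s_1}+s_2\log\frac{en_2}{s_2}\Big). \tag{9}
$$

This is the order attained by the nonconvex program of Oymak et al. (2015). The norm does not depend on $r$, $s_1$ or $s_2$.

### 4.3 Tensors of low multilinear rank

For $Y\in(\mathbb R^p)^{\otimes d}$, let $Y_{(j)}\in\mathbb R^{p\times p^{d-1}}$ be its $j$th unfolding. Let $\mathcal T_r$ be the set of tensors whose unfoldings all have rank at most $r$. Here no transport is needed, and we define
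$$
\|\Theta\|_{[r]}=\inf\Big\{\sum_l\sum_{j=1}^d\|(Y_l)_{(j)}\|_{\rm nuc}:\ \Theta=\sum_lY_l\ \text{ (a finite sum)},\ Y_l\in\mathcal T_r\Big\}.
$$
This is an atomic norm in the sense of Chandrasekaran et al. (2012). It agrees with the sum of nuclear norms on $\mathcal T_r$, and is the largest norm that does so.

**Theorem 4.1.** *Let $d\ge2$ and $1\le r\le p$. There is $\lambda=\lambda(d,p,r)>0$ such that $\psi=\lambda\|\cdot\|_{[r]}$ satisfies*
$$
\delta_\psi(\Theta)\le C_d\,(r^d+pr)\qquad\text{for every }\Theta\in\mathcal T_r .
$$

The factor $\lambda$ does not affect the program (1).

## 5 Lower bounds

In the worst case over each of the three classes, no convex regularizer improves the order of the preceding bounds.

**Theorem 5.1.** *In each case below, let $\psi$ be any regularizer that is finite on the model.*

1. *Let $1\le r\le\min(s_1,s_2)$ and $s_i\le n_i$. Some matrix $\Theta$ of rank at most $r$, with at most $s_1$ nonzero rows and $s_2$ nonzero columns, has $\Delta_\psi(\Theta)$ at least $c$ times the expression in parentheses in (9).*
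2. *For $d\ge2$ and $1\le r\le p$, some $\Theta\in\mathcal T_r$ has $\Delta_\psi(\Theta)\ge c(r^d+pr)$.*
3. *For every $k\ge1$ and $0<\eta\le1/4$, there are a dimension $n$ and a map $f$ as in Corollary 4.1, chosen independently of $\psi$, with $\beta\le C$ and $\sigma_k(Df)\ge\eta^3$ everywhere. For this map, some $t$ in the unit ball has $\Delta_\psi(f(t))\ge ck\log(1/\eta)$.*

The last statement shows that the logarithmic conditioning term in Corollary 4.1 cannot be removed.

## 6 Conclusions and future directions

The known lower bounds for sparse low-rank matrices and for tensors of low multilinear rank reflect the particular norms considered there. In both problems, another norm attains the order of sample complexity of the nonconvex benchmark. More generally, a curved model admits a good convex regularizer when a Bregman divergence controls its curvature.

Three questions remain. First, the original problems also ask for tractable relaxations, and we have settled only their statistical part. Second, our guarantees hold with high probability for each fixed signal, and we have not shown that one draw of $X$ serves all signals. Third, we do not know whether every real algebraic model admits a bound that is nearly linear in its dimension, logarithmic in its degree, and free of any conditioning term. Tensors of bounded CP rank are a natural test case.

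## A Preliminary results

The first result converts the measure of a set into a bound on its distance from a Gaussian vector.

**Lemma A.1** (Talagrand, 1996). *If $\gamma(A)>0$, then $\mathbb E\,\mathrm{dist}(g,A)^2\le2\log(1/\gamma(A))$.*

It follows from the inequality $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\,\|\,\gamma)$, applied to $\nu=\gamma(\cdot\mid A)$.

The next result lets us prescribe the measures of the cells.

**Lemma A.2** (Brenier, 1991; Aurenhammer et al., 1998). *For a finite set $Z\subset\mathbb R^n$ and a strictly positive probability vector $\mu$ on $Z$, there is $a\in\mathbb R^Z$ with $\gamma(V_z(a))=\mu_z$ for every $z$.*

Indeed, the function $a\mapsto\mathbb E\max_z(\langle g,z\rangle-a_z)+\langle\mu,a\rangle$ is coercive modulo constant vectors, and its partial derivatives are $\mu_z-\gamma(V_z(a))$.

We also use standard Gaussian estimates, which can be found in Ledoux and Talagrand (1991) and Vershynin (2018). For a bounded set $A$, write $\omega(A)=\mathbb E\sup_{x\in A}\langle g,x\rangle$.

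**Lemma A.3.**

1. *If $Q=-Q$, then $\gamma(x+Q)\ge e^{-\|x\|^2/2}\gamma(Q)$.*
2. *Let $u\ge0$. If $\gamma(Q)\ge1/2$, then $\gamma(Q+u\mathbb B)\ge1-e^{-u^2/2}$. If $W$ is $1$-Lipschitz, then $\mathbb P(W(g)>\mathbb EW(g)+u)\le e^{-u^2/2}$.*
3. *(Sudakov–Fernique) If $F$ is $K$-Lipschitz on $A$, then $\omega(F(A))\le K\omega(A)$.*
4. *(Sudakov) If $A$ contains $M$ points at mutual distance at least $\rho$, then $\omega(A)\ge c\rho\sqrt{\log M}$.*
5. *(Dudley) If $A\subset\mathbb B$ has $\varepsilon$-covering number at most $(K/\varepsilon)^D$ for all $0<\varepsilon\le1$, where $K\ge2$, then $\omega(A)\le C\sqrt{D\log K}$.*
6. *A standard Gaussian $s_1\times s_2$ matrix has expected operator norm at most $\sqrt{s_1}+\sqrt{s_2}$.*

The last result identifies limits of proximal maps.

**Lemma A.4** (Moreau, 1965). *A map $F:\mathbb R^n\to\mathbb R^n$ has the form $F(x)=\arg\min_z\{\psi(z)+\frac12\|x-z\|^2\}$ for a regularizer $\psi$ if and only if it is nonexpansive and is the gradient of a convex function.*

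## B Omitted proofs

### B.1 Proof of Lemma 3.2

For a closed convex set $K$, let $K(z)$ be the set of maximizers of $\langle\cdot,z\rangle$ on $K$. This is the subdifferential at $z$ of the support function of $K$. We construct a symmetric convex body whose support function is the required norm.

Let $K_0$ be the closure of the domain of the conjugate $\psi^*$. Fix $z\in\mathcal M$, and suppose that vectors $v_l\in\partial\psi(lz)$ converge to $v$ along a sequence of integers $l\to\infty$. For every $v'$ in the domain of $\psi^*$,
$$
\psi^*(v')\ge\psi^*(v_l)+l\,\langle z,v'-v_l\rangle .
$$
The function $\psi^*$ is bounded below on bounded sets. Dividing by $l$ and passing to the limit gives $\langle z,v'-v\rangle\le0$, so $v\in K_0(z)$. Fatou's lemma now gives $\mathbb E\,\mathrm{dist}(g,K_0(z))^2\le b(z)$.

Let $K_1$ be the closure of $\frac12(K_0-K_0)$. It is symmetric, and $K_1(z)$ contains $\frac12(K_0(z)-K_0(-z))$. Convexity of the squared norm and symmetry of $g$ show that $\mathbb E\,\mathrm{dist}(g,K_1(z))^2\le b(z)$.

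Put $\bar b=\sup b$. By Jensen's inequality, the projection of $0$ onto $K_1(z)$ has norm at most $\bar b^{1/2}$. The projection of $g$ therefore has norm at most $\bar b^{1/2}+\|g\|$. Let $K_2=K_1\cap R\mathbb B$ with $R>\bar b^{1/2}$. To bound the distance to $K_2(z)$, use the projection of $g$ when $\bar b^{1/2}+\|g\|\le R$, and the projection of $0$ otherwise. This gives
$$
\mathbb E\,\mathrm{dist}(g,K_2(z))^2\le b(z)+\mathbb E\Big[\big(\bar b^{1/2}+\|g\|\big)^2\,\mathbf 1\{\bar b^{1/2}+\|g\|>R\}\Big].
$$
For large $R$ the last term is at most $1/2$.

Finally, let $K=K_2+\varepsilon\mathbb B$. Its support function is a norm, and $K(z)=K_2(z)+\varepsilon z/\|z\|$. For small $\varepsilon$ this adds at most $1/2$ to the bound, uniformly on $\mathcal M$. ∎

### B.2 Proof of Corollary 4.1

Drop the index $i$. Take $U=\mathbb B$, $h(t)=\frac12\|t\|^2$, $L=1$, and
$$
N(v)=\sup_{t,x\in\mathbb B}|\langle v,Df(t)x\rangle|+\sup_{t,x\in\mathbb B}|\langle v,D^2f(t)[x,x]\rangle| .
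$$
Condition (4) is immediate, and (3) follows from Taylor's theorem applied to $\langle v,f\rangle$.

On $\mathbb B\times\mathbb B$, the maps $(t,x)\mapsto Df(t)x$ and $(t,x)\mapsto D^2f(t)[x,x]$ are Lipschitz with constants $\sqrt2\beta$ and $\sqrt5\beta$. The image of the first is symmetric. The image of the second contains zero, so the absolute value costs at most a factor of two. Since $\omega(\mathbb B\times\mathbb B)\le2\sqrt k$, Lemma A.3 gives
$$
w\le(2\sqrt2+4\sqrt5)\,\beta\sqrt k\le12\beta\sqrt k .
$$
Thus $\kappa(t)\le\sum_j\log(12\beta/\sigma_j(Df(t)))$. Theorem 3.1 gives the claim, because $2k\log12+8k+7\le20k$. ∎

### B.3 Proof of Corollary 4.2

*The charts.* Fix $r,s_1,s_2$, a set of $s_1$ rows, and a set of $s_2$ columns. Fix also orthonormal frames $U_0\in\mathbb R^{s_1\times r}$ and $V_0\in\mathbb R^{s_2\times r}$, and complete them to orthonormal bases. In these bases, define a matrix supported on the chosen block by
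$$
f(t)=\begin{pmatrix}A&A_{12}\\A_{21}&A_{21}A^{-1}A_{12}\end{pmatrix},\qquad t=(A,A_{12},A_{21}),
$$
where $A\in\mathbb R^{r\times r}$ is invertible. The dimension is $k=r(s_1+s_2-r)\ge r(s_1+s_2)/2$.

Put $E=A_{21}A^{-1}$ and $F=A^{-1}A_{12}$. Let $U$ be the set of parameters with $\|E\|_{\rm op}\le1$ and $\|F\|_{\rm op}\le1$. Let $N(v)$ be the operator norm of the chosen block of $v$, and let
$$
h(t)=3\left\|\begin{pmatrix}A\\A_{21}\end{pmatrix}\right\|_{\rm nuc}+3\left\|\begin{pmatrix}A&A_{12}\end{pmatrix}\right\|_{\rm nuc}.
$$
The function $h$ is convex. It is differentiable on $U$, where both matrices have full rank $r$.

*Condition (4).* The gradient of each nuclear norm is a polar factor of Frobenius norm $\sqrt r$. Hence $\|\nabla h\|\le6\sqrt r$.

The derivative of $f$ in the direction $x=(\dot A,\dot A_{12},\dot A_{21})$ reproduces these three blocks and has lower right block
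$$
\dot A_{21}F+E\dot A_{12}-E\dot AF. \tag{10}
$$
It follows that $\|x\|\le\|Df(t)x\|\le2\|x\|$, and in particular $J(t)\ge1$. The matrix $Df(t)x$ is tangent to the manifold of rank-$r$ matrices, so it has rank at most $2r$. Its nuclear norm is therefore at most $2\sqrt{2r}\,\|x\|$. Thus (4) holds with $L=6\sqrt r$.

*Condition (3).* Mark quantities associated with $t'$ by primes. By (10), the Taylor remainder $f(t')-f(t)-Df(t)(t'-t)$ vanishes except for its lower right block, which equals
$$
E'A'F'-E'A'F-EA'F'+EA'F=(E'-E)A'(F'-F).
$$
Write the singular value decomposition of $A'$ as $\sum_l\alpha_lx_ly_l^{\mathsf T}$. The nuclear norm of the remainder is at most
$$
\frac12\sum_l\alpha_l\|(E'-E)x_l\|^2+\frac12\sum_l\alpha_l\|(F'-F)^{\mathsf T}y_l\|^2. \tag{11}
$$

Let $Y=\binom{A}{A_{21}}=\binom IE A$. Let $O$ be its polar factor and $P$ the projection onto its column space. The Bregman divergence of the first nuclear norm is $d_1=\|Y'\|_{\rm nuc}-\langle O,Y'\rangle$. If $Y'=\sum_l\sigma_lu_lv_l^{\mathsf T}$ is a singular value decomposition, then
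$$
\langle O,Y'\rangle\le\sum_l\sigma_l\|Pu_l\|\le\sum_l\sigma_l\Big(1-\tfrac12\|(I-P)u_l\|^2\Big).
$$
Consequently,
$$
d_1\ge\tfrac12\,\mathrm{tr}\Big[(Y'^{\mathsf T}Y')^{-1/2}\;Y'^{\mathsf T}(I-P)Y'\Big].
$$

We bound the two positive semidefinite factors separately. First, $Y'^{\mathsf T}Y'\preceq2A'^{\mathsf T}A'$. The inverse square root reverses the semidefinite order, so
$$
(Y'^{\mathsf T}Y')^{-1/2}\succeq(2A'^{\mathsf T}A')^{-1/2}.
$$
Second, the matrix $G=(-E\ \ I)$ annihilates the columns of $Y$ and has $\|G\|_{\rm op}^2\le2$. Hence $I-P\succeq\frac12G^{\mathsf T}G$. Since $GY'=(E'-E)A'$, we conclude that
$$
d_1\ge\frac1{4\sqrt2}\sum_l\alpha_l\|(E'-E)x_l\|^2 .
$$
By transposition, the divergence $d_2$ of the second nuclear norm bounds the second sum in (11) in the same way. Thus (11) is at most $2\sqrt2(d_1+d_2)\le d_h(t'\,\|\,t)$. Duality of the operator and nuclear norms gives (3).

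Lemma A.3 gives $w\le\sqrt{2(s_1+s_2)}$. Therefore $Lw/\sqrt k\le12$, and $\kappa(t)\le k\log12$ throughout $U$.

*Counting the charts.* By volume comparison, the orthonormal $s\times r$ frames have a $1/2$-net in operator norm that consists of at most $5^{sr}$ frames. Let $U_0$ and $V_0$ range over such nets.

Consider a rank-$r$ matrix supported on the chosen block. Its left singular frame is within $1/2$ of some $U_0$. In the corresponding basis this frame has the form $\binom{U_1}{U_2}$, with $\|U_1-I\|_{\rm op}\le1/2$ and $\|U_2\|_{\rm op}\le1/2$. The same holds for the right singular frame. It follows that $A$ is invertible, that $\|E\|_{\rm op}=\|U_2U_1^{-1}\|_{\rm op}\le1$, and likewise that $\|F\|_{\rm op}\le1$. The matrix therefore belongs to one of the charts.

Give each chart with parameters $(r,s_1,s_2)$ the weight
$$
2^{-r-s_1-s_2}\,5^{-r(s_1+s_2)}\binom{n_1}{s_1}^{-1}\binom{n_2}{s_2}^{-1}.
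$$
These weights sum to at most one. Since $\binom ns\le(en/s)^s$, Theorem 3.1 gives a regularizer satisfying (9). The right side of (9) is bounded, is invariant under scaling of $\Theta$, and is at least a positive constant. Lemma 3.2 therefore gives a norm with the same bound, after an increase of $C$. ∎

### B.4 Proof of Theorem 4.1

We exhibit a subgradient that matches $g$ on the normal space up to a fixed shift, following the standard approach for decomposable norms (Chandrasekaran et al., 2012; Candès and Recht, 2013).

Write $H(Y)=\sum_j\|Y_{(j)}\|_{\rm nuc}$, and fix $\Theta\in\mathcal T_r$. By the definition of $\|\cdot\|_{[r]}$, a tensor $v$ belongs to $\partial\psi(\Theta)$ provided that
$$
\langle v,Y\rangle\le\lambda H(Y)\ \text{ for all }Y\in\mathcal T_r,\quad\text{with equality at }Y=\Theta. \tag{12}
$$

Let $P_j$ and $\Pi_j$ be the projections onto the column and row spaces of $\Theta_{(j)}$. Let $O_j$ be the tensor whose $j$th unfolding is obtained from $\Theta_{(j)}$ by replacing each nonzero singular value by one. Then $\|O_j\|\le\sqrt r$. The subgradient inequality for the nuclear norm gives
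$$
\|Y_{(j)}\|_{\rm nuc}\ge\langle O_j,Y\rangle+D_j(Y),\qquad D_j(Y)=\|(I-P_j)Y_{(j)}(I-\Pi_j)\|_{\rm nuc}. \tag{13}
$$
At $Y=\Theta$ we have equality and $D_j(\Theta)=0$.

*Decomposing the normal space.* For $S\subset\{1,\dots,d\}$, let $\mathcal H_S$ be the tensor product whose $j$th factor is $\ker P_j$ if $j\in S$, and the range of $P_j$ otherwise. These spaces form an orthogonal decomposition, and $\Theta\in\mathcal H_\emptyset$. In particular, the range of $\Pi_j$ lies in the range of $\bigotimes_{i\ne j}P_i$. Define
$$
T_j=\{Y\in\mathcal H_{\{j\}}:Y_{(j)}=Y_{(j)}\Pi_j\},\qquad T=\mathcal H_\emptyset\oplus T_1\oplus\dots\oplus T_d .
$$
Then $\dim T\le r^d+dpr$.

For $Y\in\mathcal T_r$, write $P_{T^\perp}Y=\sum_{S\ne\emptyset}Y^S$ with $Y^S\in\mathcal H_S$. If $j\in S$, then
$$
Y^S_{(j)}=(I-P_j)\,Y_{(j)}\,R
$$
for an orthogonal projection $R$ with $\Pi_jR=0$. Indeed, for $S=\{j\}$ we have $R=\bigotimes_{i\ne j}P_i-\Pi_j$. For $|S|\ge2$, $R$ is a tensor product of projections with at least one factor $I-P_i$. Consequently,
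$$
\mathrm{rank}\,Y^S_{(j)}\le r,\qquad\|Y^S_{(j)}\|_{\rm nuc}\le D_j(Y)\qquad\text{for }j\in S. \tag{14}
$$

*A Gaussian supremum.* For $S\ne\emptyset$ and an integer $1\le\rho\le r$, let $\mathcal A_{S,\rho}$ be the set of tensors in $\mathcal H_S\cap\mathbb B$ whose $j$th unfolding has rank at most $\rho$ for every $j\in S$. Each such tensor is a multilinear function of a core and of $|S|$ factor matrices. The core has norm at most one and at most $\rho^{|S|}r^{d-|S|}\le\rho r^{d-1}$ entries. The factors are $p\times\rho$ matrices of operator norm at most one.

Covering each argument to accuracy $\varepsilon/(d+1)$ shows that $\mathcal A_{S,\rho}$ has $\varepsilon$-covering number at most $(Cd/\varepsilon)^{\rho(r^{d-1}+dp)}$. By Lemma A.3,
$$
\omega(\mathcal A_{S,\rho})\le C_d\sqrt{\rho\,(r^{d-1}+p)} .
$$
Define
$$
W(g)=\max_{S,\rho}\ \rho^{-1/2}\sup_{Y\in\mathcal A_{S,\rho}}\langle g,Y\rangle .
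$$
This is a maximum of at most $2^dr$ functions, each $1$-Lipschitz. Gaussian concentration shows that taking the maximum adds at most $C\sqrt{\log(2^dr)}$ to the largest mean. Hence
$$
\mathbb EW(g)\le w_0:=C_d\sqrt{r^{d-1}+p},
$$
where $w_0$ does not depend on $\Theta$.

*A dyadic decomposition.* Fix $Y\in\mathcal T_r$ and $S\ne\emptyset$. For $j\in S$, let $\sigma_{j,1}\ge\sigma_{j,2}\ge\cdots$ be the singular values of $Y^S_{(j)}$, padded with zeros. For $l\ge0$, form $Y^{S,l}$ from $Y^S$ by projecting each mode $j\in S$ onto the leading $2^l$ left singular vectors of $Y^S_{(j)}$, omitting those with zero singular value. Put $Y^{S,-1}=0$.

The differences $Y^{S,l}-Y^{S,l-1}$ sum to $Y^S$. Each lies in $\mathcal H_S$ and has rank at most $\min(2^l,r)$ in every mode of $S$. Changing one projection at a time gives
$$
\|Y^{S,l}-Y^{S,l-1}\|\le\sum_{j\in S}\Big(\sum_{2^{l-1}<i\le2^l}\sigma_{j,i}^2\Big)^{1/2}.
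$$
For any nonincreasing nonnegative sequence $(\sigma_i)$,
$$
\sum_{l\ge0}2^{l/2}\Big(\sum_{2^{l-1}<i\le2^l}\sigma_i^2\Big)^{1/2}\le\sigma_1+\sqrt2\sum_{l\ge0}2^l\sigma_{2^l}\le4\sum_i\sigma_i .
$$
With (14), these bounds give $\langle g,Y^S\rangle\le4W(g)\sum_{j\in S}D_j(Y)$. Each $j$ belongs to $2^{d-1}$ sets $S$, so
$$
\langle P_{T^\perp}g,Y\rangle\le2^{d+1}W(g)\sum_{j=1}^dD_j(Y)\qquad\text{for all }Y\in\mathcal T_r. \tag{15}
$$

*The subgradient.* Set $\lambda=2^{d+1}(w_0+2\sqrt{dp})$. By Lemma A.3, the event $\mathcal E=\{2^{d+1}W(g)\le\lambda\}$ has probability at least $1-e^{-2dp}$. Let
$$
v=\lambda\sum_jO_j+\mathbf 1_{\mathcal E}\,P_{T^\perp}g .
$$
By (13), (15) and $\Theta\in T$, this tensor satisfies (12). Therefore
$$
\delta_\psi(\Theta)\le\mathbb E\|g-v\|^2\le2\lambda^2d^2r+2\dim T+2\,\mathbb E\big[\|g\|^2\mathbf 1_{\mathcal E^c}\big].
$$
By Cauchy–Schwarz, the last expectation is at most $\sqrt3\,p^de^{-dp}\le1$. Since $\lambda^2\le C_d(r^{d-1}+p)$, the theorem follows. ∎

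### B.5 Proof of Theorem 5.1

Suppose that the model contains a set $Z$ of $M$ points with mutual distances in $[\rho,4\rho]$. Let $\theta$ maximize $\psi$ on $Z$. Every vector $(z-\theta)/(4\rho)$ with $z\in Z$ then lies in $\mathcal D\cap\mathbb B$. Sudakov's inequality and Jensen's inequality give
$$
\Delta_\psi(\theta)\ge c\log M. \tag{16}
$$
The unit ball of a $D$-dimensional subspace contains at least $2^D$ points at mutual distance at least $1/2$. Thus a model containing such a subspace has a point with $\Delta_\psi\ge cD$.

*Part 1.* The model contains all matrices supported on a fixed $s_1\times r$ block, and all those supported on a fixed $r\times s_2$ block. These subspaces give the lower bounds $crs_1$ and $crs_2$.

When $n_1>4s_1$, there are at least $(n_1/4s_1)^{s_1/2}$ subsets of $\{1,\dots,n_1\}$ of size $s_1$ with pairwise intersections smaller than $s_1/2$ (Foucart and Rauhut, 2013, Lemma 10.12). Place their indicator vectors in the first column. The resulting matrices have mutual distances in $[\sqrt{s_1},\sqrt{2s_1}]$, so (16) gives the lower bound $cs_1\log(n_1/4s_1)$. Combined with the bound $crs_1$, this yields $cs_1\log(en_1/s_1)$ for all $s_1\le n_1$. The same argument applies to $s_2$. The largest of the four lower bounds is at least their average.

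*Part 2.* The set $\mathcal T_r$ contains $(\mathbb R^r)^{\otimes d}$, which has dimension $r^d$. It also contains the subspace $\{\sum_{i\le r}x_i\otimes e_i^{\otimes(d-1)}:x_i\in\mathbb R^p\}$, which has dimension $pr$.

*Part 3.* Choose $M\ge(2\eta)^{-k}$ points $t_1,\dots,t_M$ in the unit ball of $\mathbb R^k$ at mutual distance at least $2\eta$. Let $\chi(x)=(1-\|x\|^2)_+^4$. This function is $C^3$, and its first three derivatives have operator norms bounded by an absolute constant. Define
$$
f(t)=\eta^3\Big(t,\ \chi\Big(\frac{t-t_1}\eta\Big),\dots,\chi\Big(\frac{t-t_M}\eta\Big)\Big)\in\mathbb R^{k+M}.
$$
The supports of the bumps have disjoint interiors, so $\beta\le C$. The first $k$ coordinates ensure that $\sigma_k(Df)\ge\eta^3$. The points $f(t_l)=\eta^3(t_l,e_l)$ have mutual distances in $[\sqrt2\eta^3,\sqrt6\eta^3]$. Since $\log M\ge\frac k2\log(1/\eta)$, inequality (16) proves the claim. ∎
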